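# Short certificates for concave semidefinite constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the concave constraints $\lambda_{\max}(A_i(x))\ge 0$, where the $A_i$ are affine symmetric matrix functions of arbitrary order. For a feasible problem with linear objective and with data and variables in $[-1,1]$, we prove that an $\varepsilon$-feasible, globally $\varepsilon$-optimal point is computed by a straight-line program of length polynomial in the dimensions and in $\log\log(1/\varepsilon)$. The program depends on the instance. No constraint qualification, eigenvalue gap or condition number is involved. For rational data, we show that deciding exact feasibility is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$.

**Keywords:** concave constraints, Karush-John conditions, eigenvalue constraints, verification of feasibility, PosSLP

**2020 MSC Classification:** 90C26, 90C22, 90C60

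## 1 Introduction

A rigorous global optimization method obtains its upper bounds by proving that feasible points exist. The usual tests are based on Newton's method and need a regular solution; see Kearfott [9]. Neumaier & Schichl [12] showed that concave constraints, i.e., constraints $C(x)\ge0$ with convex $C$, can be omitted from the nontriviality assertion in the Karush-John conditions. Thus degeneracy among concave constraints does not affect the existence of multipliers. One would like to know whether it affects the cost of verifying a solution. Already for quadratic constraints, feasible points may need exponentially many digits (Bienstock et al. [4]), and the region in which Newton's method converges quadratically may be extremely small.

The structure of concavely constrained programs was studied by Ueing [16] and Hillestad & Jacobsen [8]. Miltzow & Schmiermann [11] showed that convex and concave constraints together lead to problems complete for $\exists\mathbb R$, the existential theory of the reals, and asked about concave constraints alone. Newton's method has been used to reduce special problems to PosSLP, the sign test for integers given by straight-line programs. Examples are sums of square roots (Allender et al. [1]) and extinction probabilities (Etessami et al. [6]). Whether $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$ is an open problem [13]. The general upper bounds known to us for $\exists\mathbb R$ and for semidefinite feasibility lie in the counting hierarchy; see Meiburg [10].

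Here we treat the concave counterpart of semidefinite programming,

$$C_i(x):=\lambda_{\max}(A_i(x))\ge0\qquad(i=1,\dots,m),\tag{1}$$

where $A_i(x)=A_{i0}+\sum_{j=1}^n x_jA_{ij}$ is real symmetric of arbitrary order $k_i$. Thus $x$ must avoid $m$ open spectrahedra. This includes linear and concave quadratic constraints, lower bounds on spectral norms, and the constraint $x_1x_2\le1$ singled out in [11]. The $C_i$ are in general nonsmooth, and at a solution their eigenvalues may cluster on many different scales.

We show that bounded, feasible problems of this kind have $\varepsilon$-solutions computed by straight-line programs of length polynomial in the dimensions and in $\log\log(1/\varepsilon)$. We then prove that feasibility of (1) with rational data is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. For matrices of arbitrary order we know of no earlier upper bound better than $\exists\mathbb R$. The programs are certificates: we prove that they exist and can be checked, not that they can be found quickly.

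## 2 Known results

Our starting point is the following result of [12].

**2.1 Theorem. (Sharpened Karush-John conditions)**
*Let $\widehat x$ minimize $f$ subject to $C(x)\ge0$, $F(x)=0$, where $f,C,F$ are continuously differentiable and $C$ is convex. Then there are $\kappa\ge0$, $y\ge0$ and $z$ with $(\kappa,z)\ne0$ and*

$$\kappa\nabla f(\widehat x)=C'(\widehat x)^Ty+F'(\widehat x)^Tz,\qquad y^TC(\widehat x)=0 .$$

We cannot apply this theorem directly, since our constraints are nonsmooth and we need bounds on the multipliers. But we reuse two ingredients of its proof. The first is that a point satisfying a linearized concave constraint satisfies the constraint itself. The second is a transposition theorem, which we need in the following form [14, Section 7.3].

**2.2 Theorem.** *For a real matrix $B$ and a vector $\beta$, exactly one of the following holds:*

*(i) $Bp\le\beta$ for some $p$;*

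*(ii) $B^Ty=0$ and $\beta^Ty<0$ for some $y\ge0$.*

A **straight-line program** starts with the number 1 and some input numbers, and in each step applies one of $+,-,\times,/$ to two numbers already available. Its **length** is the number of steps. **PosSLP** is the problem of deciding whether a division-free program with no input other than 1 has a positive result [1]. By keeping numerators and denominators separately, one can also use a PosSLP oracle to detect divisions by zero and to find signs in programs with divisions and rational inputs. The class $\mathrm{NP}^{\mathrm{PosSLP}}$ consists of the languages accepted in nondeterministic polynomial time with this oracle. Completeness always refers to polynomial time many-one reductions.

To pass from approximate to exact feasibility we use a consequence of the bounds of Basu & Roy [2].

**2.3 Theorem. (Ball theorem)**
*There is a polynomial $a(\cdot)$ with the following property. Let a set be defined by a system of equations and weak inequalities of degree at most 4, with rational coefficients and total encoding length $\sigma$. Then the ball of radius $2^{2^{a(\sigma)}}$ about the origin meets every connected component of the set and contains every bounded component.*

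## 3 Short programs for concave constraints

We consider the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & \lambda_{\max}(A_i(x))\ge0\quad(i=1,\dots,m)\\ & x\in[-1,1]^n\end{array}\tag{2}$$

with affine $f$ and $m,n\ge1$, and put $N:=n+k_1+\dots+k_m$.

**3.1 Theorem. (Short programs for global minimizers)**
*Let the coefficients of $f$ and the entries of the $A_{ij}$ be real numbers in $[-1,1]$, and let (2) be feasible, with minimum $f^*$. Let $k\ge1$ be an integer and $\varepsilon=2^{-2^k}$. Then some straight-line program of length at most $(N+k)^c$ computes from the data a point $x$ with*

$$\|x\|_\infty\le1+\varepsilon,\qquad \lambda_{\max}(A_i(x))\ge-\varepsilon\quad(i=1,\dots,m),\qquad f(x)\le f^*+\varepsilon .$$

*The program may depend on the data, but $c$ is an absolute constant.*

Unlike local convergence theorems for Newton's method, this requires no starting point and no nonsingular Jacobian, and the bound is uniform in the data.

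The proof follows the Cholesky factorizations of the matrices $-A_i(\widehat x)$ at an unknown point $\widehat x$, one pivot at a time. If all current pivots can be made negative and larger in size, we move $\widehat x$. Otherwise Theorem 2.2 provides Karush-John multipliers for the current pivots, and these allow us to carry out one more elimination step.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. Logarithms are to base 2. The notation $\alpha\lesssim\beta$ means $\alpha\le N^{c'}\beta$ with an absolute constant $c'$. A quantity is **computed** if it is produced by the program under construction.

Since the program may depend on the instance, it can use any binary fraction with $b$ digits at cost $O(b)$, and any power $2^{\pm s}$ with integer $s\ge2$ at cost $O(\log s)$. It can also use any valid pivot sequence in Gaussian elimination. Hence solutions of linear systems and least squares problems, as well as orthogonal projectors, cost $\lesssim1$ operations in dimensions $\lesssim1$.

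We first show how multipliers are used. Affine functions of $x$ are regarded as linear functions of $h=(h_0,x)\in\mathbb R^{n+1}$. Let $\mathcal I$ be a finite index set containing 0. For $i\in\mathcal I$, let a symmetric matrix $H_i(h)$ of order $p_i\ge0$, a vector $b_i(h)\in\mathbb R^{p_i}$ and a number $c_i(h)$ depend linearly on $h$. We assume $p_0=0$ and $|\mathcal I|+\sum p_i\lesssim1$. For $v=(v_i)$ with $v_i\in\mathbb R^{p_i}$ and $\gamma\in\mathbb R$, put

$$\begin{aligned}r_i(h)&:=b_i(h)+H_i(h)v_i,\\ q_i(h)&:=c_i(h)+2b_i(h)^Tv_i+v_i^TH_i(h)v_i\quad(i\ne0),\\ q_0(h)&:=c_0(h)-\gamma h_0 .\end{aligned}\tag{3}$$

For $(v,\gamma)=(\widehat v,\widehat\gamma)$ we denote these maps by $\widehat r_i,\widehat q_i$.

**3.2 Lemma.** *Suppose that $\widehat h=(1,\widehat x)$, $\widehat v$, $\widehat\gamma$, numbers $y_i\in[\frac14,1]$ and an integer $S\ge2$ satisfy*

$$|\widehat h|\lesssim1,\qquad \tfrac12I\preceq H_i(\widehat h)\preceq2I,\qquad \widehat r_i(\widehat h)=0,\qquad|\widehat q_i(\widehat h)|\lesssim1\quad(i\in\mathcal I),\tag{4}$$

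$$\Big|\sum_{i\in\mathcal I}y_i\widehat q_i(h)\Big|\lesssim|h|\quad\text{for all }h,\tag{5}$$

*and $|\widehat v|\le2^S$, $|\widehat\gamma|\le4^S$. Then a program of length $\lesssim\log S$ computes from the coefficients of the $H_i,b_i,c_i$ a vector $v$ with $|v-\widehat v|\le\frac12$.*

*Proof.* We say that $(v,\gamma)$ has **level** $s\in\mathbb Z$ if

$$u:=2^{-s}(\widehat v-v),\qquad g:=4^{-s}(\widehat\gamma-\gamma)$$

satisfy $|u|,|g|\le1$. The pair $(0,0)$ has level $S$, and we must reach level $-1$. Correcting $(v,\gamma)$ by means of roundings of $u$ and $g$ to $O(\log N)$ digits lowers the level by one at cost $\lesssim1$. We show that much longer steps are possible away from a few exceptional levels. (Jumps between exceptional scales are familiar from the work of Vavasis & Ye [17] on linear programming.)

Let $(v,\gamma)$ be computed and have level $s\ge0$. Define

$$\Phi_s(h):=\big(h,\ (H_i(h)),\ (2^{-s}r_i(h)),\ (4^{-s}q_i(h))\big),$$

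and define $\widehat\Phi_s$ in the same way from $\widehat r_i,\widehat q_i$. These are injective linear maps into the Euclidean space of tuples $(h,H,r,q)$ with symmetric $H_i$. Let $L$ and $\widehat L$ be their ranges. On this space we consider the operators

$$D(h,H,r,q):=(0,0,r,2q),\qquad Z(u,g)(h,H,r,q):=\big(0,0,(H_iu_i),q'\big),$$

where $q'_0=-gh_0$ and $q'_i=2u_i^Tr_i$ for $i\ne0$. The operators $Z(\cdot,\cdot)$ depend linearly on their arguments and commute with each other. Moreover, $Z(u,g)^3=0$ and $DZ(u,g)-Z(u,g)D=Z(u,2g)$. With $U:=\exp Z(u,g)$, these relations and (3) give

$$\widehat\Phi_s=U\Phi_s,\qquad U^{-1}DU=D+Z(u,2g),\qquad\|U\|,\|U^{-1}\|\lesssim1 .\tag{6}$$

For an operator $X$ and a subspace $V$ with orthogonal projector $\Pi$, the number $\delta(X,V):=|(I-\Pi)X\Pi|$ measures how far $V$ is from being invariant under $X$. By (6), it changes by a factor $\lesssim1$ when $(X,V)$ is replaced by $(U^{\pm1}XU^{\mp1},U^{\pm1}V)$.

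We first bound $\delta:=\delta(D,\widehat L)$. Let $e_0,\dots,e_n$ be an orthonormal basis of $\widehat L$ and $\pi=e_0\wedge\dots\wedge e_n$. On the exterior power, $D$ induces the symmetric operator $D^\wedge$ with

$$D^\wedge\pi=\sum_l e_0\wedge\dots\wedge De_l\wedge\dots\wedge e_n ,$$

whose eigenvalues lie in $\{0,\dots,2n+2\}$. The component of $D^\wedge\pi$ orthogonal to $\pi$ has norm $\delta$. Hence $\delta\le|(D^\wedge-j)\pi|$ for every $j$.

Since $\widehat\Phi_s=2^{-sD}\widehat\Phi_0$, the vector $\pi$ is a multiple of $\sum_j2^{-js}\pi_j$, where $D^\wedge\pi_j=j\pi_j$ and the $\pi_j$ do not depend on $s$. Let $\Sigma$ consist of $0$, $S$ and the at most $2n+2$ breakpoints of the convex piecewise linear function $s\mapsto\max_j(\log|\pi_j|-js)$. Let $t$ be the distance from $s$ to $\Sigma$. One index $j_0$ attains the maximum throughout $[s-t,s+t]$. Comparison at the end points gives $2^{-js}|\pi_j|\le2^{-t}2^{-j_0s}|\pi_{j_0}|$ for $j\ne j_0$. Therefore

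$$\delta\le|(D^\wedge-j_0)\pi|\lesssim2^{-t}.\tag{7}$$

Now we compute a minimizer $(\widetilde u,\widetilde g)$ of $\delta(D+Z(\widetilde u,2\widetilde g),L)$. This is a linear least squares problem with computed coefficients. By (6), its residual at $(u,g)$ is $\lesssim\delta$, so the same holds at the minimizer. Put $u'=\widetilde u-u$, $g'=\widetilde g-g$ and $Z=Z(u',2g')$. Subtraction gives $\delta(Z,L)\lesssim\delta$, and since $Z$ commutes with $U$,

$$\delta(Z,\widehat L)\lesssim\delta .\tag{8}$$

By (4), the vector $\xi:=\widehat\Phi_s(\widehat h)\in\widehat L$ has norm $\lesssim1$ and vanishing $r$-component. Applying (8) to $\xi$ and to the projection of $Z\xi$ onto $\widehat L$, we obtain

$$\operatorname{dist}(Z\xi,\widehat L)\lesssim\delta,\qquad\operatorname{dist}(Z^2\xi,\widehat L)\lesssim\delta\|Z\| .$$

Let $\varphi:=\sum y_i\widehat q_i$. The linear form $\psi(h,H,r,q):=\sum y_iq_i-4^{-s}\varphi(h)$ vanishes on $\widehat L$, and it has norm $\lesssim1$ by (5). On the other hand,

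$$\psi(Z\xi)=-2y_0g',\qquad\psi(Z^2\xi)=2\sum_iy_i\,{u'_i}^TH_i(\widehat h)u'_i\ge\tfrac14|u'|^2 .$$

Hence $|g'|\lesssim\delta$ and $|u'|^2\lesssim\delta(|u'|+|g'|)$. With (7) it follows that $|u'|+|g'|\lesssim2^{-t}$.

Thus there is a number $t_0=O(\log N)$, $t_0\ge8$, such that for $t\ge t_0$ the pair $(v+2^s\widetilde u,\gamma+4^s\widetilde g)$ has level $s-\lfloor t/4\rfloor$. We take this step when $t\ge t_0$, and a unit step otherwise.

Consider a gap between consecutive points of $\Sigma\cap[0,S]$. In its upper half, a long step multiplies the distance from the upper end by at least $9/8$. In its lower half, it multiplies the distance to the lower end by at most $7/8$. So each of the $O(n)$ gaps takes $O(t_0+\log S)$ steps, each of cost $\lesssim1$. □

*Proof of Theorem 3.1.* We may increase $k$ by $N+O(1)$. Hence we may assume that $\varepsilon^{-1/2}$ exceeds all factors hidden below in the symbol $\lesssim$, and it suffices to achieve $C_i(x)\ge-3\varepsilon$. Put

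$$\tau:=\varepsilon^{-2^N},\qquad\Omega:=\tau^8,\qquad M_i:=-A_i .$$

Then $C_i(x)\ge0$ says that $M_i(x)$ is not positive definite. Let $M_i^{(p)}$ be the leading principal submatrix of order $p$.

The construction proceeds in stages $\nu=1,2,\dots$. At the beginning of a stage we have computed affine functions $s_l$ ($l\in\Lambda$), with coefficient vectors of norm at most $\Omega$. They define a polytope

$$P=\{x\mid s_l(x)\ge0\text{ for }l\in\Lambda\}\subseteq[-1-\varepsilon,1+\varepsilon]^n .$$

We also use $s_0(x):=f^*+\varepsilon-f(x)$, whose constant term is not computed. Furthermore, we have a set $J\subseteq\{1,\dots,m\}$, and for each $i\in J$ an integer $p_i$ with $0\le p_i<k_i$ and a computed nonsingular matrix $T_i$ of order $p_i$. We take $J$, $\Lambda$ and $\{0\}$ to be disjoint, and write

$$\begin{pmatrix}T_i&0\\0&1\end{pmatrix}^TM_i^{(p_i+1)}(x)\begin{pmatrix}T_i&0\\0&1\end{pmatrix}=\begin{pmatrix}H_i(x)&b_i(x)\\b_i(x)^T&c_i(x)\end{pmatrix}\qquad(i\in J).$$

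The following properties are maintained.

(a) For $i\in\{1,\dots,m\}\setminus J$ we have $C_i\ge-3\varepsilon$ on $P$.

(b) For $i\in J$ we have $\frac12I\preceq H_i\preceq2I$ on $P$, and $1+\|T_i\|\le\varepsilon^{1-2^{p_i}}\le\tau$.

(c) There is a point $\widehat x$ with $C_i(\widehat x)\ge0$ for $i\in J$ and $s_l(\widehat x)\ge\Omega^{-\nu}$ for $l\in\Lambda\cup\{0\}$.

The point $\widehat x$ is not computed, so changing it costs nothing. Initially the $s_l$ with $l\in\Lambda$ are the functions $1+\varepsilon\pm x_j$, we have $J=\{1,\dots,m\}$ and all $p_i=0$, and $\widehat x$ is a solution of (2). Each stage raises one $p_i$ or removes one index from $J$, and adds $O(N^2)$ functions $s_l$. So there are at most $N$ stages. We describe one stage, assuming $J\ne\emptyset$.

*Step 1: Multipliers.* For $i\in J$, the function $q_i$ in (3) equals $w^TM_i(x)w$, where

$$w=(T_iv_i,1,0,\dots,0).\tag{9}$$

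At $x=\widehat x$ it is minimized by $\widehat v_i:=-H_i(\widehat x)^{-1}b_i(\widehat x)$. The minimum $d_i:=\widehat q_i(\widehat x)$ is the next Cholesky pivot of $M_i(\widehat x)$. Put $a_i:=|d_i|+\varepsilon$. For any $\widehat x\in P$, (b) gives $|\widehat v_i|\lesssim\tau$. Hence the coefficients of $\widehat q_i$ are $\lesssim\tau^4$, and $\varepsilon\le a_i\le\varepsilon\Omega$.

Consider the following linear system for $x$:

$$\widehat q_i(x)\le d_i-3a_i\quad(i\in J),\qquad s_l(x)\ge\tfrac12s_l(\widehat x)\quad(l\in\Lambda\cup\{0\}).\tag{10}$$

A solution lies in $P$ and has $\widehat q_i(x)\le-2a_i<0$, so it satisfies $C_i(x)\ge0$ for $i\in J$. If there is a solution, we take it as the new $\widehat x$ and redefine $\widehat v_i,d_i,a_i$. Since the pivots are minima over $v_i$, each $a_i$ at least doubles. This can happen at most $\log\Omega$ times. We thus arrive at a point $\widehat x$ that satisfies (c) with $\nu+1$ in place of $\nu$, and for which (10) is unsolvable.

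Let $\mathcal I:=J\cup\Lambda\cup\{0\}$. Put $p_l=0$, $c_l=-s_l$ for $l\in\Lambda$, and $c_0=f$, $\widehat\gamma=f^*+\varepsilon$. Then $\widehat q_l=-s_l$ for $l\in\Lambda\cup\{0\}$. Theorem 2.2, applied to (10) in the variable $x-\widehat x$, gives $y\ge0$ with

$$\sum_{i\in\mathcal I}y_i\nabla\widehat q_i=0,\qquad\sum_{l\in\Lambda\cup\{0\}}y_ls_l(\widehat x)<6\sum_{i\in J}y_ia_i .\tag{11}$$

These are Karush-John conditions with approximate complementarity. As in Theorem 2.1, they cannot be satisfied by the multipliers of the linear constraints alone. We may therefore normalize so that $\max_{i\in J}y_ia_i=1$. Let the maximum be attained at $j\in J$.

*Step 2: Computing $\widehat v_j$ approximately.* By (11), we have $y_i|\widehat q_i(\widehat x)|\lesssim1$ for all $i\in\mathcal I$, and $\sum y_i\widehat q_i(x)$ is a constant of size $\lesssim1$. Thus the estimate (5) holds. Both estimates remain true when we replace each $y_i$ by $\max(y_i,\Omega^{-1})$, which leaves $y_j$ unchanged. By (11) and the lower bounds on the $a_i$ and $s_l(\widehat x)$, we then have

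$$\Omega^{-1}\le y_i\le6N\Omega^{N+1}\qquad(i\in\mathcal I).$$

Choose powers of two $\mu_i$ with $y_i\le\mu_i^2\le4y_i$. Each costs $O(N+k)$ operations.

Lemma 3.2 now applies to the maps $H_i,\ \mu_ib_i,\ \mu_i^2c_i$, with $\mu_i\widehat v_i$, $\mu_0^2\widehat\gamma$ and $y_i/\mu_i^2$ in place of $\widehat v_i$, $\widehat\gamma$ and $y_i$, and with $\log S=O(N+k)$. Dividing the $j$th block of its result by $\mu_j$, we have computed a vector $v_j$ with

$$|v_j-\widehat v_j|^2\le\frac1{4y_j}=\frac{a_j}4 .\tag{12}$$

*Step 3: Updating constraint $j$.* Suppose first that $d_j\le\varepsilon$. By (b) and (12), the computed vector $w$ from (9) satisfies

$$w^TM_j(\widehat x)w=d_j+(v_j-\widehat v_j)^TH_j(\widehat x)(v_j-\widehat v_j)\le d_j+\tfrac12a_j\le2\varepsilon .$$

We add $3\varepsilon-w^TM_j(x)w$ to the functions $s_l$ and remove $j$ from $J$. Since $|w|\ge1$, property (a) holds for $j$.

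Suppose now that $d_j>\varepsilon$. Then $M_j^{(p_j+1)}(\widehat x)$ is positive definite. Since $M_j(\widehat x)$ is not, we have $p_j+1<k_j$. Choose a power of two $\sigma$ with $\sigma^2\le d_j\le4\sigma^2$, and put

$$\widetilde T:=\begin{pmatrix}T_j&T_jv_j/\sigma\\0&1/\sigma\end{pmatrix},\qquad E:=\begin{pmatrix}I&(v_j-\widehat v_j)/\sigma\\0&1\end{pmatrix}.$$

Then

$$\widetilde H:=\widetilde T^TM_j^{(p_j+1)}(\widehat x)\widetilde T=E^T\begin{pmatrix}H_j(\widehat x)&0\\0&d_j/\sigma^2\end{pmatrix}E .$$

By (12) and $a_j<2d_j$, we have $|v_j-\widehat v_j|/\sigma\le2$. So the eigenvalues of $\widetilde H$ lie between two positive absolute constants. Rounding $\widetilde H^{-1/2}$ to $O(\log N)$ digits gives a matrix $G$ such that all entries of $G^T\widetilde HG-I$ have absolute value at most $1/(4N)$.

We raise $p_j$ by one and replace $T_j$ by $\widetilde TG$. To the description of $P$ we add the linear inequalities stating that all entries of the new $H_j(x)-I$ have absolute value at most $1/(2N)$. This gives the first part of (b). The second part holds because $|v_j|\lesssim1+\|T_j\|$ for the old $T_j$, so that

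$$1+\|\widetilde TG\|\le\varepsilon^{-1}(1+\|T_j\|)^2 .$$

In both cases the new functions $s_l$ have coefficients $\lesssim\tau^4$ and values at least $\varepsilon$ at $\widehat x$. Hence all required properties hold at the beginning of the next stage.

When $J$ is empty, we compute a vertex $x$ of $P$ that minimizes $f$, by solving the corresponding linear system. By (c), $f(x)\le f(\widehat x)\le f^*+\varepsilon$, and by (a), $C_i(x)\ge-3\varepsilon$ for all $i$. Each of the at most $N$ stages costs a number of operations polynomial in $N+k$. □

## 4 The complexity of exact feasibility

We now let the data be rational and drop the bounds on the variables.

**4.1 Theorem. (Complexity of concave semidefinite constraints)**
*Deciding whether a system (1) with rational data has a solution $x\in\mathbb R^n$ is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. Hardness holds already when all $k_i\le2$ and the system includes finite bounds on all variables.*

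For the hardness proof we must perform exact arithmetic with concave constraints only. This is possible on spheres, where an inner product and its negative both agree with convex functions. We therefore compute with unit quaternions. Put

$$\omega:=\tfrac12(1+\mathbf i+\mathbf j+\mathbf k),\qquad Q_0:=\frac{1-\theta^2+2\theta\mathbf i}{1+\theta^2},\qquad\theta:=10^{-3}.$$

A **quaternion program** is a sequence beginning with $1,\mathbf i,\omega,Q_0$, in which every later member is a product of two factors, each an earlier member or the conjugate (inverse) of one.

The next lemma combines known devices. Multiplication by means of commutators is due to Ben-Or & Cleve [3]. Iterated commutators near the identity occur in the Solovay-Kitaev algorithm [5], and arithmetic on doubly exponentially small scales is used in [11]. A different simulation of circuits, by semidefinite constraints, was given by Tarasov & Vyalyi [15].

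**4.2 Lemma.** *From an instance of PosSLP with value $a$ one can construct in polynomial time a quaternion program whose last member $R$ satisfies $\langle R,\mathbf i\rangle\ge0$ if and only if $a>0$.*

*Proof.* The map $X\mapsto\omega X\omega^{-1}$ sends $\mathbf i,\mathbf j,\mathbf k$ to $\mathbf j,\mathbf k,\mathbf i$. For unit quaternions $P,Q$, put

$$P*Q:=XYX^{-1}Y^{-1},\qquad X=\omega P\omega^{-1},\quad Y=\omega^2Q\omega^{-2}.$$

Fix $t\in(0,1]$. We say that $P$ **represents** $a$ with order $\ell\ge1$ and constant $K\ge1$ if

$$|a|\le K,\qquad|P-1-\tfrac12at^\ell\mathbf i|\le Kt^{\ell+1}.$$

Then $|P-1|\le2Kt^\ell$, and $P^{-1}$ represents $-a$. Let $Q$ represent $b$ with order $\ell'$ and constant $K$. If $\ell=\ell'$, expanding the product shows that $PQ$ represents $a+b$ with order $\ell$ and constant $6K^2$.

Moreover, $P*Q$ represents $ab$ with order $\ell+\ell'$ and constant $40K^3$. Indeed, with $p=X-1$ and $q=Y-1$ we have $P*Q-1=(pq-qp)(YX)^{-1}$, and

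$$|pq-qp-\tfrac12ab\,t^{\ell+\ell'}\mathbf i|\le5K^2t^{\ell+\ell'+1},\qquad|pq-qp|\le8K^2t^{\ell+\ell'},\qquad|(YX)^{-1}-1|\le4Kt .$$

Next we make $t$ small. Suppose that $Q$ represents 1 with order 1 and constant 1 for some $t\le1/200$. This holds for $Q_0$ with $t=4\theta$. Write $Q*Q=\alpha+\beta\mathbf i+w$, with $w$ in the span of $\mathbf j,\mathbf k$. Then $\alpha\ge0.9$, $0.3t^2\le\beta\le0.7t^2$ and $|w|\le\beta$. The quaternion

$$(Q*Q)\,\mathbf i\,(Q*Q)\,\mathbf i^{-1}=(\alpha+\beta\mathbf i+w)(\alpha+\beta\mathbf i-w)=1+2\alpha\beta\mathbf i-2\beta^2-2\beta\mathbf iw$$

differs from $1+2\alpha\beta\mathbf i$ by at most $3\beta^2$. Hence it represents 1 with order 1 and constant 1 for $t':=4\alpha\beta\in(0,3t^2]$. After $\nu$ repetitions we have such a quaternion $Q$ for some $t\le2^{-2^\nu}$.

Extend the given program to one of length $s$ for the nonzero integer $2a-1$, and take $\nu=5s+1$. To each intermediate value we attach a pair $(P,U)$ representing this value and 1 with a common order. The input 1 gets $(Q,Q)$. Products get $(P*P',\,U*U')$, and sums and differences get

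$$\big((P*U')(U*P')^{\pm1},\ U*U'\big).$$

In each step a constant $K\ge2$ grows to at most $6(40K^3)^2\le K^{20}$. The final constant is therefore at most $2^{20^s}\le1/(4t)$. Hence the $\mathbf i$-component of the final $P$ has the sign of $2a-1$. □

*Proof of Theorem 4.1.* We first prove membership. System (1) is solvable if and only if the cubic system

$$|w_i|^2=1,\qquad w_i^TA_i(x)w_i\ge0\qquad(i=1,\dots,m)$$

is solvable. By Theorem 2.3, it then has a solution with $\|x\|_\infty\le R:=2^{2^a}$, where $a$ is polynomial in the input length.

Suppose that (1) is unsolvable. Then $\min_iC_i(x)$ has a negative maximum on $\|x\|_\infty\le2R$. Hence the set defined by

$$\rho_0=2,\quad\rho_{l+1}=\rho_l^2\ \ (0\le l<a),\quad\|x\|_\infty\le2\rho_a,\quad|w_i|^2=1,\quad t\ge0,\quad t\,w_i^TA_i(x)w_i+1\ge0$$

is bounded. By Theorem 2.3, all its points have $t<R':=2^{2^b}$, where $b$ is again polynomial in the input length. Thus (1) is solvable if and only if some $x$ satisfies

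$$\|x\|_\infty\le2R,\qquad C_i(x)\ge-1/R'\quad(i=1,\dots,m).\tag{13}$$

If (1) is solvable, we substitute $x=Rx'$, scale the matrices so that their coefficients lie in $[-1,1]$, and apply Theorem 3.1 with $f=0$. This gives a program of polynomial length for a solution of (13). A nondeterministic machine guesses the program and checks (13) with the oracle. For this it uses that $C_i(x)\ge-1/R'$ holds exactly when Gaussian elimination without row exchanges on $-A_i(x)-I/R'$ meets a nonpositive pivot.

We now prove hardness. We use only linear constraints and constraints $u\le\ell(x)^2$ with affine $\ell$. The latter state that $\begin{pmatrix}1&\ell(x)\\\ell(x)&u\end{pmatrix}$ is not positive definite, so they have the form (1). In particular, $0\le\beta\le1$ and $\beta\le\beta^2$ make $\beta$ a binary variable.

Let a polynomially clocked $\mathrm{NP}^{\mathrm{PosSLP}}$ machine and an input be given. We guess its nondeterministic choices and all oracle answers. A negative answer for the value $a$ is correct exactly when $1-a>0$. By Lemma 4.2, a deterministic polynomial time computation turns the guess into an acceptance bit and a quaternion program with some marked members. The guessed answers are all correct if and only if all marked members have nonnegative $\mathbf i$-component.

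We pad the program to a length independent of the guess. We then express the computation by a Boolean circuit, and the circuit by linear inequalities in binary variables. The acceptance bit is required to be 1. The other outputs are the marks $\chi_l$ and, for each possible choice of each factor, a bit stating whether that choice is made.

Let $R_1,\dots,R_4$ be the four initial constants. For each later member we introduce variables $P_l,Q_l,R_l\in[-1,1]^4$. If the bit $\beta$ selects $X\in\{R_j,\overline{R_j}\mid j<l\}$ as the first factor, we require $\|P_l-X\|_\infty\le2(1-\beta)$. We do the same for the second factor $Q_l$. Finally, we require $\langle R_l,\mathbf i\rangle\ge\chi_l-1$ and

$$\pm\langle R_l,e\rangle\le\tfrac12|Q_l\pm\overline{P_l}e|^2-1\qquad(e=1,\mathbf i,\mathbf j,\mathbf k).\tag{14}$$

Each square in (14) is replaced by a new variable in $[0,4]$ bounded above by that square, so all constraints have the permitted form.

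If $P_l$ and $Q_l$ are unit quaternions, the right side of (14) equals $\pm\langle P_lQ_l,e\rangle$. Then (14) is equivalent to $R_l=P_lQ_l$. By induction on $l$, the $R_l$ are the members of the program. Hence the system is solvable exactly when the machine accepts. □

**4.3 Corollary.** *Every system (1) with rational data can be transformed in polynomial time into a system with matrices of order at most 2 that is solvable if and only if the original system is.*

We know of no such reduction for semidefinite constraints. There, already the cone of order 3 has no representation by cones of order 2 (Fawzi [7]). Passing to complements in Theorem 4.1 gives a geometric formulation.

**4.4 Corollary.** *Deciding whether a polytope, given by rational inequalities, is covered by the open spectrahedra $\{x\mid M_i(x)\succ0\}$, given by rational affine symmetric matrix functions $M_1,\dots,M_m$, is $\mathrm{coNP}^{\mathrm{PosSLP}}$-complete.*

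Theorem 4.1 also shows that feasibility of (1) is $\exists\mathbb R$-complete if and only if $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$. A single nonconcave equation $F(x)=0$, as allowed in Theorem 2.1, makes the problem $\exists\mathbb R$-complete unconditionally. Indeed, solvability of quadratic equations is $\exists\mathbb R$-complete [13], and by polarization such a system reduces to linear equations and equations $u_j=x_j^2$. The latter are equivalent to the concave constraints $x_j^2-u_j\ge0$ together with $\sum_j(x_j^2-u_j)=0$.

For rigorous verification, our results mean that feasibility of (1) with rational data always has a certificate that is checked with polynomially many exact arithmetic operations and comparisons, however degenerate the solution is. The numbers involved may have exponentially many digits, so this is not a bound on the working precision. Nor does the proof cover semidefinite constraints $\lambda_{\max}(A_i(x))\le0$. It rests on the fact that a solution of the linear system (10) satisfies the remaining eigenvalue constraints, and this is a consequence of concavity.
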